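# Limits of factorable relaxations with convex-transformable signomial intermediates

Claude

*Autonomous unpublished manuscript*

**Abstract** Khajavirad, Michalek and Sahinidis strengthened factorable overestimators of signomials by transforming intermediate expressions. We ask how close this method can come to the concave envelope of a signomial term over a box with positive lower bounds. We admit all signomial intermediates at once and link them by all concavity, transformation, power, bilinear and fractional relaxations. Among instances whose maximum is at most $r>1$ times their minimum, the worst-case ratio of the resulting gap to the gap of the envelope lies between $2$ and $2r^4$, both pointwise and in total. The upper bound is independent of the dimension and the exponents, so the exact constant in the limit of small boxes is two. In contrast, any $N$ nested overestimators with nonnegative exponents, chosen in advance, lose a factor $\Omega(n^2/\log^2(2N))$ in total gap on a suitable $n$-variable term, even on arbitrarily small boxes.

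**Keywords** Signomials · Concave envelope · Factorable programming · G-concave functions · Relaxation gap

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

A factorable relaxation represents a function through intermediate expressions and relaxes each relation between them separately [11]. Khajavirad, Michalek and Sahinidis [7] enlarged the stock of usable relations to those that become convex or concave after an increasing transformation. For a signomial term $\phi=\prod_i x_i^{a_i}$, they identified the best such transformation. They then combined it with bilinear envelopes in a recursive scheme, and optimized the pairing of variables in that scheme when the lower bounds are zero. Transformation cuts were later implemented in a global solver [13], and related power reformulations underlie the cuts of [19].

A signomial can be factored in infinitely many ways. Exponents can be split, variables can be reused, and different factorizations can share auxiliary variables. In this paper, we determine what can be gained from this freedom. We call the relaxation obtained from all factorizations simultaneously the *transformation closure*. Over boxes with positive lower bounds, we show that its gap can be arbitrarily close to twice the gap of the concave envelope, already for two variables. We also show that the ratio never exceeds $2r^4$, where $r=\max\phi/\min\phi$. Since $r\to1$ as branching shrinks the box, two is the exact limit of the method in that regime.

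Convex hulls involving monomials are known for several classes. These include bivariate terms with exponents at least one [12], sets with equal exponents and bounds [8], and bounded monomials over certain cones [1]. The concave envelopes of component-wise convex terms over boxes are also known [18]. Comparisons of factorable relaxations with convex hulls have concentrated on multilinear functions [9,17]. The work closest in spirit to ours is [6,16], where the intersection of all recursive McCormick relaxations of a binary polynomial is identified with the extended flower relaxation. There, the intermediates form a finite set and transformations play no role. For real exponents, we know of no earlier lower bound that covers all factorizations, and no earlier dimension-free bound on the ratio of the two gaps.

We define the closure in Sect. 2 and check that it dominates the signomial relaxations of [7]. The lower bound is proved in Sect. 3 and the upper bound in Sect. 4. The factorization used in Sect. 4 depends on the point at which the bound is needed. In Sect. 5, we show that nested schemes with nonnegative exponents cannot avoid this dependence: exponentially many of them are needed to come within a constant factor of the envelope.

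## 2 The transformation closure

Throughout, $\mathcal H=\prod_{i=1}^n[\underline x_i,\bar x_i]$ with $0<\underline x_i<\bar x_i$. For $c\in\mathbb R^n$, we write $x^c=\prod_i x_i^{c_i}$ and $\xi(c)=\sum_i c_i$, and we let $\mathcal I_c$ be the range of $x^c$ over $\mathcal H$. A *signomial* is a single term $\phi=x^a$, and $\xi=\xi(a)$ is its degree. Its concave envelope is

$$\operatorname{conc}\phi(x)=\max\{\mathbb E\,\phi(X): X\in\mathcal H,\ \mathbb EX=x\},\tag{1}$$

where the maximum is attained by a finitely supported random vector. The *gap* of an overestimator $f$ is $f-\phi$. As in [7], its *total gap* is the integral of $f-\phi$ over $\mathcal H$. For the envelope, we denote these by $\delta^{\rm env}$ and $\delta^{\rm env}_{\rm tot}$.

We introduce one auxiliary variable $z_c$ for every signomial $x^c$.

**Definition 1** A family $(z_c)_{c\in\mathbb R^n}$ of positive numbers is *admissible at* $x\in\mathcal H$ if $z_0=1$, $z_{e_i}=x_i$ for all $i$, and the following hold for all $c,d\in\mathbb R^n$ and $\nu\in\mathbb R$:

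- (A1) the function $c\mapsto\log z_c$ is convex;
- (A2) $(z_c,z_{\nu c})\in\operatorname{conv}\{(t,t^\nu):t\in\mathcal I_c\}$;
- (A3) $(z_c,z_d,z_{c+d})\in\operatorname{conv}\{(s,t,st):s\in\mathcal I_c,\ t\in\mathcal I_d\}$;
- (A4) $(z_c,z_d,z_{c-d})\in\operatorname{conv}\{(s,t,s/t):s\in\mathcal I_c,\ t\in\mathcal I_d\}$.

The *transformation closure* of $\phi=x^a$ is

$$\tilde\phi^\infty(x)=\sup\{z_a: z\text{ is admissible at }x\}.$$

Its gap and total gap are denoted by $\delta^\infty$ and $\delta^\infty_{\rm tot}$.

The family $z_c=x^c$ is admissible, and sums of log-convex functions are log-convex. Hence $\tilde\phi^\infty$ is a concave overestimator of $\phi$. Conditions of type (A1) are familiar from the duals of relative entropy relaxations [3].

We next verify that admissible families satisfy the transformation inequalities. Let $\psi(t)=\prod_jt_j^{\alpha_j}$ with all $\alpha_j\ne0$, and let $\nu=\sum_j\alpha_j$. Propositions 10 and 11 of [7] and their proofs give the following classification.

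- The function $\psi$ is concave when all $\alpha_j>0$ and $\nu\le1$. It is convex when all $\alpha_j<0$, or when exactly one is positive and $\nu\ge1$.
- A nonconcave $\psi$ is concave-transformable (G-concave) exactly when all $\alpha_j>0$ and $\nu>1$, or when exactly one is negative and $\nu<0$.
- A nonconvex $\psi$ is convex-transformable (G-convex) exactly when a single $\alpha_j$ is positive and $0<\nu<1$.

Suppose that $\psi$ is transformable and expresses $x^c$ in terms of other intermediates. The tightest transformation relaxation of [7] is then $\tilde\psi^G=\ell(\psi^{1/\nu})$, where $\ell$ is the secant of $s\mapsto s^\nu$ over $\mathcal I_{c/\nu}$.

**Proposition 1** *Let $z$ be admissible, $c=\sum_j\alpha_jc^j$, and $t=(z_{c^j})_j$. If $\psi$ is concave, then $z_c\le\psi(t)$. If $\psi$ is nonconcave and G-concave, then $z_c\le\tilde\psi^G(t)$. The reverse inequalities hold in the convex and G-convex cases.*

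*Proof* If $\psi$ is concave, then $c$ is a convex combination of $0$ and the $c^j$, so (A1) applies. If all $\alpha_j<0$, then $0$ is a convex combination of $c$ and the $c^j$. If only $\alpha_1$ is positive and $\nu\ge1$, then $c^1$ is a convex combination of $0$, $c$ and the other $c^j$. In both convex cases, (A1) rearranges to $z_c\ge\psi(t)$.

In the transformable cases, we apply these inequalities to $\psi^{1/\nu}$ and $z_{c/\nu}$.

- If $\nu>1$, then $\psi^{1/\nu}$ is concave, $\ell$ is increasing, and (A2) gives $z_c\le\ell(z_{c/\nu})$.
- If $\nu<0$, then $\psi^{1/\nu}$ is convex, $\ell$ is decreasing, and $z_c\le\ell(z_{c/\nu})$.
- If $0<\nu<1$, then $\psi^{1/\nu}$ is convex, $\ell$ is increasing, and $z_c\ge\ell(z_{c/\nu})$.

Each case yields the claim. □

Thus every relaxation assembled from these inequalities and from power, bilinear and fractional envelopes gives an overestimator no smaller than $\tilde\phi^\infty$. The number of signomial intermediates and the way they are shared are unrestricted. In particular, this covers the standard, transformation and recursive overestimators (25), (26) and (40) of [7]. It does not cover intermediates that are not signomials, or envelopes of other multivariate functions.

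## 3 A lower bound for the closure

In this section, we construct an admissible family that overstates every signomial of degree greater than one. We use two elementary facts. If $\mathbb EV=1$ and $0<v_-\le V\le v_+$, then

$$\frac{\operatorname{Var}V}{2v_+}\le\mathbb E[V\log V]\le\frac{\operatorname{Var}V}{2v_-},\qquad \mathbb EV^\nu\ge e^{(\nu-1)\mathbb E[V\log V]}.\tag{2}$$

The first follows from Taylor's theorem at $1$. The second is Jensen's inequality for the probability measure with density $V$.

For an interior point $x$ of $\mathcal H$, define

$$p=\min_i\Big(1-\frac{\underline x_i}{x_i}\Big),\qquad q=\min_i\Big(1-\frac{x_i}{\bar x_i}\Big),\qquad \lambda=1+\frac{pq}{1+p}.$$

Then $\theta x\in\mathcal H$ exactly when $\theta\in\Theta:=[1-p,\,1/(1-q)]$.

**Proposition 2** *Suppose that $p,q\le1/6$ and $\min_i\bar x_i/\underline x_i\ge(1+3q)/(1-3p)$. Then*

$$z_c=x^c\max\{1,\lambda^{\xi(c)-1}\}$$

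*is admissible at $x$. In particular, $\tilde\phi^\infty(x)\ge\lambda^{\xi-1}\phi(x)$ for every signomial $\phi$.*

*Proof* After rescaling the variables, we may assume that $x=(1,\dots,1)$. Put $h(s)=\max\{1,\lambda^{s-1}\}$ and $\beta=q/(1+p)$. Then $z_c=h(\xi(c))$, $\lambda=1+p\beta$, and

$$\lambda e^\beta\le e^q\le1/(1-q).\tag{3}$$

Write $\Theta^s=\{\theta^s:\theta\in\Theta\}$. We have $z_c\in\Theta^{\xi(c)}\subseteq\mathcal I_c$. The normalizations and (A1) are immediate.

To verify (A2)–(A4), we express each point as the mean of a random point on the relevant graph. Below, $W$ denotes a mean-zero random variable with values in $[-p,\beta]$. Its variance can be set to any number in $[0,p\beta]$.

*Products.* Let $s=\xi(c)$ and $t=\xi(d)$. First suppose that $s,t>0$, and put $s'=\min\{s,1\}$ and $t'=\min\{t,1\}$. Since

$$0\le(s+t-1)_+-(s-1)_+-(t-1)_+\le s't',$$

we have

$$1\le\frac{h(s+t)}{h(s)h(t)}\le\lambda^{s't'}\le1+s't'p\beta .$$

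We can therefore choose $W$ so that $S=h(s)(1+s'W)$ and $T=h(t)(1+t'W)$ satisfy

$$\mathbb E(S,T,ST)=(h(s),h(t),h(s+t)).\tag{4}$$

Moreover, $(1-p)^s\le1-s'p\le S\le(\lambda e^\beta)^s$. By (3), $S\in\Theta^s$, and likewise $T\in\Theta^t$. This proves (A3) in the present case. It also shows that $ST\in\Theta^{s+t}$.

By symmetry, it remains to treat $t\le0$. Then $h(t)=1$ and $h(s+t)=h(s)\lambda^{-w}$, where $w=\min\{-t,(s-1)_+\}$. If $w=0$, the point lies on the graph. Otherwise, let $k=\lceil w\rceil\le s$ and $t'=w/k\le1$. Take independent copies $W_1,\dots,W_k$ of $W$ with $t'\operatorname{Var}W=1-\lambda^{-t'}$, which is possible because $1-\lambda^{-t'}\le t'p\beta$. Then

$$S=h(s)\prod_{j=1}^k(1+W_j),\qquad T=\prod_{j=1}^k(1-t'W_j)$$

satisfy (4). By (3) and $k\le s$, we have $S\in\Theta^s$. Also, $(1-q)^w\le T\le(1-p)^{-w}$, so $T\in\Theta^t$.

*Powers.* Let $s=\xi(c)$ and $t=\nu s$. The cases $st=0$ and $s=t$ are trivial. Replacing $(c,\nu)$ by $(\nu c,1/\nu)$ only exchanges the coordinates in (A2), so we may assume that $s<t$. We may also assume that $t>1$, since otherwise the point is $(1,1)$.

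Write $\mathcal I_c=\mathcal R^s$ for an interval $\mathcal R\supseteq\Theta$. Since $\sum_i|c_i|\ge|s|$, the ratio of the endpoints of $\mathcal R$ is at least $\min_i\bar x_i/\underline x_i$. We must show that

$$(h(s),h(t))\in\operatorname{conv}\{(\theta^s,\theta^t):\theta\in\mathcal R\}.$$

Let $u=\max\{s,1\}$ and $\theta_0=\lambda^{1-1/u}$. Then $\theta_0^s=h(s)$ and $\theta_0^t\le h(t)$. It therefore suffices to find a random $R\in\mathcal R$ with $\mathbb ER^s=h(s)$ and $\mathbb ER^t\ge h(t)$.

By (3), the interval $\mathcal R/\theta_0$ contains $[1-p,1+\beta]$. By the hypothesis on $\bar x_i/\underline x_i$, it contains one of $[1-3p,1+\beta]$ and $[1-p,1+3\beta]$. Let $V$ have mean one and be supported on the endpoints of that interval. Then $\operatorname{Var}V=3p\beta$ and $V\le3/2$, so (2) gives $\mathbb E[V\log V]\ge p\beta\ge\log\lambda$. For $R=\theta_0V^{1/u}\in\mathcal R$, we obtain

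$$\mathbb ER^u=h(u),\qquad \mathbb ER^t\ge\lambda^{t-t/u}\lambda^{t/u-1}=h(t).$$

This settles the case $s\ge1$. If $s<1$, then $(\mathbb ER^s)^{1/s}\le\mathbb ER=1$. We move probability from the lower value of $R$ to the upper value until this power mean equals one. Doing so does not decrease $\mathbb ER^t$.

*Ratios.* Let $c=d+d'$. If $\xi(d),\xi(d')>0$, take $S$ and $T$ from the first product case for the pair $(d,d')$. The random point $(ST,S,T)$ proves (A4).

Otherwise, the second product case gives $z_{d'}\ge z_c/z_d$, so only an upper bound on $z_{d'}$ is needed. Let $M$ be the concave envelope of the bilinear term over $\mathcal I_c\times\mathcal I_{-d}$, and let $\ell$ be the secant of $1/t$ over $\mathcal I_d$. Since $M$ is nondecreasing, (A3) and (A2) give

$$z_{d'}\le M(z_c,z_{-d})\le M(z_c,\ell(z_d)).$$

The envelope $M$ is generated by vertices. Hence the right-hand side is the mean of $s/t$ under a distribution on the vertices of $\mathcal I_c\times\mathcal I_d$ with mean $(z_c,z_d)$. □

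It follows that the closure is never exact for a nonconcave bivariate signomial with exponents in $(0,1)$.

**Proposition 3** *Let $\phi=x_1^{a_1}x_2^{a_2}$ with $0<a_1,a_2<1<a_1+a_2$. For every box with positive lower bounds, as $x$ tends to $(\underline x_1,\bar x_2)$ through the interior,*

$$\liminf\frac{\delta^\infty(x)}{\delta^{\rm env}(x)}\ \ge\ 1+\sqrt{\frac{(1-a_1)(1-a_2)}{a_1a_2}}.\tag{5}$$

*Proof* Rescale so that the corner is $(1,1)$, and put $P(x)=(x_1-1)(1-x_2)$, which is nonnegative on $\mathcal H$. Let $A=\sqrt{a_1a_2}$ and $B=\sqrt{(1-a_1)(1-a_2)}$, so that $\xi-1=A^2-B^2$. Near the corner, $p=1-1/x_1$ and $q=1-x_2$. Proposition 2 gives

$$\delta^\infty(x)\ge(A^2-B^2-o(1))P(x).$$

Take $\gamma$ slightly larger than $A^2-AB$, and let $\psi=\phi+\gamma P$. The Hessian of $\psi$ at the corner has diagonal entries $-a_i(1-a_i)$ and off-diagonal entry $A^2-\gamma$. It is negative definite, so $\psi$ is concave on an open ball $U$ about the corner.

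At every other point of $\mathcal H$,

$$\phi\le x_1^{a_1}+x_2^{a_2}-1<1+a_1(x_1-1)+a_2(x_2-1),$$

and the last expression is the tangent plane of $\psi$ at the corner. By compactness, the tangent plane of $\psi$ at any $x$ sufficiently near the corner majorizes $\phi$ on $\mathcal H\setminus U$. It also does so on $\mathcal H\cap U$, by concavity. Thus $\delta^{\rm env}(x)\le\gamma P(x)$ for such $x$.

We have $\delta^{\rm env}(x)>0$ because $\phi$ is strictly convex along rays. Letting $\gamma\downarrow A(A-B)$ gives the ratio $1+B/A$. □

*Example 1* The function $x_1^{0.5}x_2^{0.7}$ illustrates the transformation method in [7]. On every box with positive lower bounds, (5) gives the factor $1+\sqrt{3/7}>1.65$. For $(x_1x_2)^a$, the factor is $1/a$, which tends to two as $a\downarrow1/2$.

In two variables, Proposition 3 concerns only the neighborhood of a corner. In higher dimensions, $p$ and $q$ are small at most points, and the same loss appears in the total gap.

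**Proposition 4** *Fix $\Delta>0$. Let $\mathcal H=[1,1+\Delta]^n$ and $\phi=(x_1\cdots x_n)^{(1+\epsilon)/n}$. Then*

$$\liminf_{n\to\infty}\ \liminf_{\epsilon\downarrow0}\ \frac{\delta^\infty_{\rm tot}}{\delta^{\rm env}_{\rm tot}}\ \ge\ 2.$$

*Proof* Let $g=(x_1\cdots x_n)^{1/n}$ and $F_\epsilon(t)=(t^{1+\epsilon}-t)/\epsilon$. As $\epsilon\downarrow0$, $F_\epsilon(t)\to t\log t$ uniformly on $[1,1+\Delta]$. If $X_\epsilon$ attains (1) at an interior point $x$, then

$$\frac{\delta^{\rm env}(x)}{\epsilon}+\frac{g(x)-\mathbb Eg(X_\epsilon)}{\epsilon}=\mathbb EF_\epsilon(g(X_\epsilon))-F_\epsilon(g(x)).$$

Both terms on the left are nonnegative. For $\epsilon\le1$, both are therefore bounded by a constant that depends only on $\Delta$.

Every subsequential limit in distribution $X$ of $X_\epsilon$ thus satisfies $\mathbb EX=x$ and $\mathbb Eg(X)=g(x)$. Hence equality holds almost surely in the arithmetic–geometric mean inequality $g(X)/g(x)\le\frac1n\sum_iX_i/x_i$. This means that $X=Rx$ with $R\in\Theta$ and $\mathbb ER=1$. Since $\operatorname{Var}R\le pq/(1-q)$, (2) yields

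$$\limsup_{\epsilon\downarrow0}\frac{\delta^{\rm env}(x)}{\epsilon}\le\frac{g(x)\,pq}{2(1-p)(1-q)}.\tag{6}$$

Fix a small $\eta>0$. On $\Omega=\{x:p,q\le\eta\}$, Proposition 2 gives

$$\delta^\infty(x)/\epsilon\ge g(x)\log\lambda\ge(1-O(\eta))\,g(x)\,pq .$$

For uniformly distributed $x$, the complement of $\Omega$ has probability exponentially small in $n$, and the right-hand side of (6) is bounded in terms of $\Delta$. With probability at least $1/2$, all coordinates are at distance at least $\Delta/(4n)$ from their bounds. The mean of $gpq$ is therefore at least a constant times $n^{-2}$, and the complement of $\Omega$ is negligible as $n\to\infty$.

Integrating (6) by the reverse Fatou lemma, we find that the limit is at least $2-O(\eta)$. Now let $\eta\downarrow0$. □

## 4 An upper bound for the closure

We now show that the constant two is correct as $r\to1$. We round $a$ to a random integer vector, overestimate each resulting monomial by an affine function, and take a geometric mean.

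The rounding relies on the total unimodularity of the incidence matrix of a union of two laminar families [15, Theorem 41.11]. Applying this theorem to level sets in order to control a weighted sum is a known device in random assignment [2]. We need a variance estimate for it. For a vector $b$ and an index set $A$, we write $b(A)=\sum_{i\in A}b_i$.

**Lemma 1** *Let $F$ be a finite set. Let $b_i>0$ and $\sigma_i\in(0,1]$, $i\in F$, satisfy $\sum_ib_i\sigma_i=1$. Let $A,B\subseteq F$ satisfy $b(A),b(B)\le1$, with $\sigma_i=1$ on $A\cap B$. Then there is a finitely supported random vector $C\in\mathbb Z_+^F$ with $\mathbb EC=b$ such that:*

1. *$C(A)\le1$ and $C(B)\le1$;*
2. *if $C_i=1$ for some $i\in A\cap B$, then all other components of $C$ vanish;*
3. *$L=\sum_iC_i\sigma_i$ satisfies $L\le2$ and $\operatorname{Var}L\le\sum_ib_i\sigma_i(1-\sigma_i)$.*

*Proof* First assume that $A\cap B=\emptyset$. The sets $A$, $B$ and the singletons form one laminar family, and the level sets $\{i:\sigma_i>t\}$ form another. By total unimodularity, there is an integer random vector $C$ with mean $b$ such that $\lfloor b(S)\rfloor\le C(S)\le\lceil b(S)\rceil$ for every $S$ in either family.

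Let $N(t)=C(\{i:\sigma_i>t\})$ and $f(t)=\mathbb EN(t)$. The function $f$ is nonincreasing, $\int_0^1f=1$, and $L=\int_0^1N\le2$. Choose $t_0\in[0,1]$ so that $f\ge1$ on $(0,t_0)$ and $f\le1$ on $(t_0,1)$. Define

$$\mu=\int_0^{t_0}(f-1)=\int_{t_0}^1(1-f),\qquad U=\int_0^{t_0}(N-\lfloor f\rfloor),\qquad V=\int_{t_0}^1(1-N).$$

Then $U\in[0,t_0]$, $V\in[0,1-t_0]$, and $\mathbb EU\le\mu=\mathbb EV$. Since $L$ and $U-V$ differ by a constant,

$$\operatorname{Var}L\le\mathbb EU^2+\mathbb EV^2\le t_0\mu+(1-t_0)\mu=\mu.$$

On the other hand,

$$\sum_ib_i\sigma_i(1-\sigma_i)=\int_0^1f(t)(1-2t)\,dt=\int_0^12(f(t)-1)(t_0-t)\,dt .$$

Both $f(t)-1$ and $t_0-t$ are nonincreasing. Chebyshev's integral inequality, applied on $(0,t_0)$ and on $(t_0,1)$, bounds the last integral below by $t_0\mu+(1-t_0)\mu=\mu$.

In general, let $\theta=b(A\cap B)$. For each $i\in A\cap B$, take $C=e_i$ with probability $b_i$. If $\theta=1$, then $F=A\cap B$ and we are done. Otherwise, with the remaining probability, apply the first case to the weights $b_i/(1-\theta)$ outside $A\cap B$. In every branch $L$ has mean one, so both sides of the variance inequality are multiplied by $1-\theta$. □

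Consider a list $\pi=(i_1,\dots,i_s)$ in which each index $i$ occurs $c_i$ times, and define

$$A_\pi(y)=\prod_{j}\underline x_{i_j}+\sum_{j}(y_{i_j}-\underline x_{i_j})\prod_{l<j}\bar x_{i_l}\prod_{l>j}\underline x_{i_l}.$$

These are the usual affine overestimators of a product [14,18]. Telescoping shows that $y^c\le A_\pi(y)\le\bar x^c$ on $\mathcal H$. It also shows that $A_\pi(y)=y^c$ whenever

$$y_{i_j}>\underline x_{i_j}\quad\Longrightarrow\quad y_{i_l}=\bar x_{i_l}\ \text{ for all } l<j.\tag{7}$$

If $z$ is admissible at $y$ and $d\ge0$, then (A3) gives $z_{d+e_i}\le\underline x_iz_d+\bar x^d(y_i-\underline x_i)$. By induction along the list,

$$z_c\le A_\pi(y).\tag{8}$$

**Proposition 5** *Let $\phi=x^a$ with $a\in\mathbb R^n$, let $r=\max_{\mathcal H}\phi/\min_{\mathcal H}\phi$, and let $x$ be an interior point of $\mathcal H$. There is a weighted geometric mean $f$ of at most $n+1$ affine functions, each positive on $\mathcal H$, such that $f\ge\tilde\phi^\infty$ on $\mathcal H$ and*

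$$\delta^\infty(x)\le f(x)-\phi(x)\le2r^4\,\delta^{\rm env}(x).$$

*Proof* Variables with zero exponent may be ignored. We assume that all $a_i>0$ until Step 5.

*Step 1: Contact points.* Let $X$ attain (1). Let $\ell(y)=\ell_0+\sum_ig_iy_i$ majorize $\phi$ on $\mathcal H$, with $\ell(x)=\operatorname{conc}\phi(x)$. Every value $y$ of $X$ maximizes $\phi-\ell$ over $\mathcal H$. For each $i$, some such value has $y_i<\bar x_i$, so $g_i\ge\partial_i\phi(y)>0$.

The first-order conditions say that $y_i$ is the projection of $a_i\phi(y)/g_i$ onto $[\underline x_i,\bar x_i]$. Define the open intervals

$$T_i=\big(\log(g_i\underline x_i/a_i),\ \log(g_i\bar x_i/a_i)\big).$$

With $\tau=\log\phi(y)$, these conditions read

$$\log y_i=\log\underline x_i+|T_i\cap(-\infty,\tau)|.\tag{9}$$

Thus the values $y^0,\dots,y^m$ of $X$ correspond to distinct numbers $\tau_0<\dots<\tau_m$.

Let $B_k=\{i:\tau_k\in T_i\}$. This is the set of coordinates of $y^k$ that lie strictly between their bounds. We have $a(B_k)\le1$. Otherwise, $\phi-\ell$ would be strictly convex along the line that scales these coordinates by a common factor, which contradicts maximality.

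If $m=0$, then $\xi\le1$, and $f=\phi$ works by (A1). Assume that $m\ge1$. For $1\le k\le m$, put

$$J_k=(\tau_{k-1},\tau_k),\qquad\sigma_{ik}=|T_i\cap J_k|/|J_k|.$$

Let $\sigma_i=(\sigma_{ik})_k\in[0,1]^m$. By (9),

$$\sum_ia_i\sigma_i=\mathbf 1.\tag{10}$$

No $\sigma_i$ is zero, because $X_i$ would then be constantly equal to one of its bounds.

*Step 2: Rounding.* For each $k$, apply Lemma 1 to $F_k=\{i:\sigma_{ik}>0\}$, with weights $a_i$, sizes $\sigma_{ik}$, and the sets $B_{k-1}$ and $B_k$. Since the $T_i$ are intervals,

$$(F_1\cup\dots\cup F_k)\cap F_{k+1}=B_k.$$

On $B_k$, both adjacent roundings equal $e_i$ with probability $a_i$ and equal zero with the remaining probability. We can therefore sample the roundings successively, conditioning each on the part already fixed. This gives $C\in\mathbb Z_+^n$ with $\mathbb EC=a$, whose restriction to each $F_k$ has the distribution provided by the lemma.

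Put $L=\sum_iC_i\sigma_i\in[0,2]^m$ and $S=\sum_ia_i\sigma_i\sigma_i^T$. By (10), $\mathbb EL=\mathbf 1$. By Lemma 1 and (10), the positive semidefinite matrix $\operatorname{Cov}L+S$ has diagonal entries at most one. Hence all its entries are at most one, and

$$\mathbb E[LL^T]-S\le2(\mathbf 1\mathbf 1^T-S)\quad\text{entrywise}.\tag{11}$$

*Step 3: Exactness at the contact points.* Let $u_i$ be the number of indices $k$ with $\tau_k\le\inf T_i$, and let $v_i$ be the number with $\tau_k<\sup T_i$. Then $y_i^k=\underline x_i$ for $k<u_i$, $i\in B_k$ for $u_i\le k<v_i$, and $y_i^k=\bar x_i$ for $k\ge v_i$.

For a value $c$ of $C$, let $\pi(c)$ list the indices, with multiplicities $c_i$, in lexicographic order of $(u_i,v_i)$. We claim that $v_i\le u_j$ whenever an occurrence of $i$ precedes an occurrence of $j$. Suppose otherwise, and let $k=u_j$. Then $i\in B_k$, and there are two cases.

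- If $v_j>k$, then $c(B_k)\ge2$.
- If $v_j=k$, then $u_i<k$. Hence $i\in B_{k-1}\cap B_k$, while $j\in F_k$ and $j\ne i$.

Both cases contradict Lemma 1. Consequently, (7) holds at every $y^k$, and

$$A_{\pi(c)}(x)=\mathbb EX^c.\tag{12}$$

*Step 4: Comparison of the gaps.* Let $Z_k=|J_k|$ if $\log\phi(X)\ge\tau_k$, and let $Z_k=0$ otherwise. Define $\Lambda(v)=\log\mathbb Ee^{v^TZ}$. By (9), $\log X_i=\log y_i^0+\sigma_i^TZ$. Therefore

$$K(c):=\log\frac{\mathbb EX^c}{x^c}=\Lambda\Big(\sum_ic_i\sigma_i\Big)-\sum_ic_i\Lambda(\sigma_i).$$

Let $\mathbb P_v$ be the distribution of $X$ reweighted in proportion to $e^{v^TZ}$. For $k\le l$,

$$\partial_k\partial_l\Lambda(v)=|J_k||J_l|\ \mathbb P_v(Z_k=0)\,\mathbb P_v(Z_l>0).$$

If $v\in[0,b]^m$, the weights are nondecreasing in $\phi(X)$ and vary by a factor of at most $r^b$. Reweighting thus multiplies the first probability by a number in $[r^{-b},1]$, and the second by a number in $[1,r^b]$. With $\Gamma=\nabla^2\Lambda(0)$, we obtain

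$$0\le r^{-b}\,\Gamma\le\nabla^2\Lambda(v)\le r^b\,\Gamma\quad\text{entrywise}.\tag{13}$$

Write $Q=\langle\Gamma,\mathbf 1\mathbf 1^T-S\rangle$. By (10), and by (13) with $b=1$,

$$K(a)=\sum_ia_i\int_0^1\sigma_i^T\big[\nabla\Lambda(t\mathbf 1)-\nabla\Lambda(t\sigma_i)\big]dt\ \ge\ \frac1{2r}\sum_ia_i\sigma_i^T\Gamma(\mathbf 1-\sigma_i)=\frac Q{2r}.$$

For $v,w\ge0$ with $v+w\in[0,2]^m$, integrating (13) twice gives

$$\Lambda(v+w)-\Lambda(v)-\Lambda(w)\le r^2v^T\Gamma w.$$

Adding the summands of $L$ one at a time, we get

$$K(C)\le\frac{r^2}2\Big\langle\Gamma,\ LL^T-\sum_iC_i\sigma_i\sigma_i^T\Big\rangle .$$

Now (11) yields $\mathbb EK(C)\le r^2Q\le2r^3K(a)$.

Among distributions on the support of $C$ with mean $a$, minimize the mean of $K$. This linear program has $n+1$ equations, so it has an optimal solution $(w_j)$ supported on at most $n+1$ vectors $c^j$. Set

$$f=\prod_jA_{\pi(c^j)}^{w_j}.$$

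By (A1) and (8), $f\ge\tilde\phi^\infty$. By (12), $\log(f(x)/\phi(x))\le2r^3K(a)$. Also, $f(x)\le\bar x^a\le r\phi(x)$ and $K(a)\le\delta^{\rm env}(x)/\phi(x)$. Hence

$$f(x)-\phi(x)\le f(x)\log\frac{f(x)}{\phi(x)}\le2r^4\delta^{\rm env}(x).$$

*Step 5: Negative exponents.* Replace each factor $x_i^{a_i}$ with $a_i<0$ by its secant $\eta_i(x_i)$, and call the result $\psi$. Then $\psi\ge\phi$. The function $\psi$ is affine in each affected variable and agrees with $\phi$ when all of these variables are at their bounds. Therefore $\operatorname{conc}\psi=\operatorname{conc}\phi$.

In the affine coordinates $\eta_i$, the function $\psi$ is a signomial with positive exponents and the same $r$. Construct $f$ for it. The affine factors of $f$ are nondecreasing in $\eta_i$, and $z_{a_ie_i}\le\eta_i$ by (A2). The derivation of (8), with $a_ie_i$ in place of $e_i$ for these indices, thus gives $f\ge\tilde\phi^\infty$ again. Finally, at $x$,

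$$f-\phi\le2r^4(\operatorname{conc}\phi-\psi)+(\psi-\phi)\le2r^4\delta^{\rm env}.\qquad□$$

**Corollary 1** *Fix $r>1$. Consider all signomials, in any dimension, and all boxes with positive lower bounds on which $\max\phi\le r\min\phi$. The supremum of $\delta^\infty(x)/\delta^{\rm env}(x)$ over interior points and the supremum of $\delta^\infty_{\rm tot}/\delta^{\rm env}_{\rm tot}$, each taken where the denominator is positive, lie in $[2,2r^4]$.*

*Proof* Proposition 5 gives the upper bounds. Propositions 3 and 4, applied on sufficiently small boxes, give the lower bounds. □

*Remark 1* For positive exponents, the upper bound uses only bilinear envelopes and a single concave signomial. The other relations in Definition 1 therefore cannot improve the limiting worst-case constant.

## 5 Factorizations fixed in advance

The schemes of [7] select a factorization once and use it over the whole box. In this section, we bound the strength of a class of such schemes.

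**Definition 2** Each $x_i$ is a *nested overestimator* of itself. If $f_j$ are nested overestimators of $x^{c^j}$, then the following are also nested overestimators:

- (a) $\prod_jf_j^{w_j}$, for the exponent $\sum_jw_jc^j$, where $w\ge0$ and $\sum_jw_j\le1$;
- (b) $M(f_1,f_2)$, for the exponent $c^1+c^2$, where $M$ is the concave envelope of the bilinear term over $\mathcal I_{c^1}\times\mathcal I_{c^2}$;
- (c) $\ell(f_1)$, for the exponent $\nu c^1$, where $\nu>1$ and $\ell$ is the secant of $t^\nu$ over $\mathcal I_{c^1}$.

A transformation step with positive exponents is (a) followed by (c). For $a>0$, the class therefore contains the three overestimators of [7], with every grouping of the variables. Depth and reuse of variables are unrestricted. Unlike in the closure, all exponents are nonnegative and each occurrence of an intermediate is relaxed in just one way.

Let $\mathcal H=[1,1+\Delta]^n$ with $0<\Delta\le1$. For $x\in\mathcal H$ and $C\in\mathbb Z_+^n$, define

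$$\omega_i=\min\Big\{\log x_i,\ \log\frac{1+\Delta}{x_i}\Big\}\le\frac12,\qquad \mu(C)=\max_{i:C_i>0}\omega_i,\qquad D(C)=\sum_iC_i\omega_i^2-\mu(C)^2,$$

where $\mu(0)=0$.

**Lemma 2** *For every nested overestimator $f$ of $x^c$, there is a finitely supported random vector $C\in\mathbb Z_+^n$, with distribution independent of $x$, such that $\mathbb EC=c$ and*

$$f\ge g:=x^c\exp\big(\mathbb ED(C)/10\big)\quad\text{on }\mathcal H.$$

*Proof* We use induction on Definition 2. For $x_i$, take $C=e_i$. For (a), choose the vector associated with $f_j$ with probability $w_j$, and choose zero with the remaining probability.

For the other operations, let $\bar\mu=\mathbb E\mu(C)\le\min\{c^T\omega,1/2\}$. Let $V=1\pm\bar\mu/2$ with a fair random sign. We have $0\le\mathbb ED(C)\le c^T\omega/2$, and $\mathcal I_c$ contains $x^c[e^{-c^T\omega},e^{c^T\omega}]$. Hence $gV\in\mathcal I_c$. Moreover, for independent $C$ and $C'$,

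$$\mathbb ED(C+C')-\mathbb ED(C)-\mathbb ED(C')=\mathbb E\min\{\mu(C),\mu(C')\}^2\le\bar\mu\bar\mu'.\tag{14}$$

For (b), take the independent sum of the two vectors. Using the same sign in $V$ and $V'$, we obtain

$$M(f,f')\ge M(g,g')\ge\mathbb E[gV\,g'V']=gg'(1+\bar\mu\bar\mu'/4)\ge gg'e^{\bar\mu\bar\mu'/10}.$$

Together with (14), this proves the claim.

For (c), we may assume that $\nu\le2$, because the secant of a larger power is a composition of secants of smaller powers. With probability $\nu-1$, add an independent copy to $C$. By (14), the new mean of $D$ is at most $\nu\,\mathbb ED(C)+(\nu-1)\bar\mu^2$. By (2),

$$\ell(f)\ge\ell(g)\ge g^\nu\,\mathbb EV^\nu\ge g^\nu e^{(\nu-1)\bar\mu^2/10}.\qquad□$$

We also need Finner's form of Hölder's inequality [4] (see also [5]). Suppose that $x$ has independent coordinates and that each $h_e\ge0$ depends only on the coordinates in a nonempty set $e$. If $\theta_e\ge0$ and $\sum_{e\ni i}\theta_e\le1$ for every $i$, then

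$$\mathbb E\prod_eh_e^{\theta_e}\le\prod_e(\mathbb Eh_e)^{\theta_e}.$$

**Proposition 6** *There is an absolute constant $\gamma>0$ with the following property. For all $n\ge2$ and $N\ge1$, there is $\xi\in(1,2]$ such that, for every $0<\Delta\le1$, the minimum of any $N$ nested overestimators of $\phi=(x_1\cdots x_n)^{\xi/n}$ over $[1,1+\Delta]^n$ has total gap at least*

$$\gamma\,\frac{n^2}{\log^2(2N)}\,\delta^{\rm env}_{\rm tot}.$$

*Proof* Define $\kappa>0$ by $e^{-\kappa}=\frac34+\frac14e^{-1/64}$, and let $k=\lceil4\log(2N)/\kappa\rceil$. It suffices to prove that the ratio of the total gaps is at least $\kappa n^2/(80k^2)$. This is trivial if $k>n/2$. Otherwise, set $m=n-k$ and $\xi=n/m$, so that every exponent equals $1/m$. Let $\mathbb E_x$ denote the mean over uniformly distributed $x\in\mathcal H$.

Take $C$ from Lemma 2 for one of the overestimators. List its indices with multiplicity, in increasing order, and join consecutive entries to form a path. Root the path at an entry with the largest $\omega_i$, and assign each edge to its endpoint farther from the root. This shows that $D(C)$ is at least the sum of $Y_e=\min_{i\in e}\omega_i^2$ over the edges $e$. Averaging over $C$ gives

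$$\mathbb ED(C)\ge Q:=\sum_ew_eY_e,\qquad\sum_ew_e\ge\xi-1=\frac km,\qquad\sum_{e\ni i}w_e\le\frac2m.$$

Here $e$ ranges over index sets of size one or two, and the weights $w_e$ do not depend on $x$.

If $x_i$ lies in the middle half of its interval, then $\omega_i\ge\Delta/8$. Hence $\mathbb E_xe^{-Y_e/\Delta^2}\le e^{-\kappa}$. Finner's inequality with $\theta_e=mw_e/2$ gives

$$\mathbb E_xe^{-mQ/(2\Delta^2)}\le e^{-\kappa k/2}.$$

Let $Q_1,\dots,Q_N$ correspond to the $N$ overestimators. Summing these bounds and applying Jensen's inequality, we get

$$\mathbb E_x\min_jQ_j\ge\frac{2\Delta^2}m\Big(\frac{\kappa k}2-\log N\Big)\ge\frac{\kappa k\Delta^2}{2m}.$$

Since $\phi\ge1$, Lemma 2 shows that the mean gap of the minimum is at least $\kappa k\Delta^2/(20m)$.

To bound the envelope at $x$, order the coordinates as $x_{(1)}\le\dots\le x_{(n)}$. For $j\le k$, pair the $j$th smallest coordinate with the $j$th largest. Overestimate the product $st$ of each pair by the affine function $st+(s-1)(1+\Delta-t)$. The geometric mean of these $k$ functions and the other $n-2k$ variables is a concave overestimator of $\phi$. Since $\operatorname{conc}\phi\le4$,

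$$\delta^{\rm env}(x)\le4\log\frac{\operatorname{conc}\phi(x)}{\phi(x)}\le\frac4m\sum_{j=1}^k(x_{(j)}-1)(1+\Delta-x_{(n+1-j)}).$$

The product of two distinct spacings of the ordered sample has mean $\Delta^2/((n+1)(n+2))$, and the $j$th summand consists of $j^2$ such products. Thus $\mathbb E_x\delta^{\rm env}\le4k^3\Delta^2/(mn^2)$. Dividing the two estimates completes the proof. □

*Remark 2* In these instances $r\le(1+\Delta)^2$, so the closure is within a factor $2(1+\Delta)^8$ of the envelope. A constant-factor guarantee for all signomials with positive exponents nevertheless requires $2^{\Omega(n)}$ nested overestimators. Taking $N=3$ shows that the three overestimators of [7], used together, can lose a factor $\Omega(n^2)$.

## 6 Conclusions

Over boxes with positive lower bounds, the transformation method for signomials has a precise limit. If the factorization may depend on the point, the worst-case ratio to the envelope gap drops from $\Omega(n^2)$ for the existing schemes to at most $2r^4$. No collection of signomial intermediates linked by the relations of Definition 1 brings this ratio below two.

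Two questions remain open. We do not know whether the ratio is bounded by an absolute constant on boxes of arbitrary width. Also, the construction in Sect. 4 starts from the contact points of the envelope, and a direct rule for selecting an equally good factorization would be needed to use it in a solver.
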